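# On the Number of Random Features Needed to Cluster High Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well spectral clustering with $n$ random features recovers the two classes of a Gaussian mixture from $T$ normalized samples in dimension $p$. The classes differ either in their means or in their covariances, and $n$ and $T$ may grow like arbitrary powers of $p$. A single closed formula gives the alignment between the informative eigenvector and the labels in all these regimes. The activation, which may be discontinuous, enters through one scalar. The formula yields the exact critical number of features and the best activation. In particular, near the limit of the kernel method, separating covariances takes on the order of $p^2$ features even when there are only $O(p)$ samples.

## 1. Introduction

Random features replace a kernel by a finite number of random nonlinear projections (Rahimi & Recht, 2008). Their user has two decisions to make: which nonlinearity to apply, and how many features to draw.

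Liao & Couillet (2018) addressed the first decision for Gaussian mixtures, building on El Karoui (2010) and Couillet & Benaych-Georges (2016). For $T$ proportional to $p$, they linearized the *expected* Gram matrix of the features and sorted activations into mean-oriented, covariance-oriented and balanced ones. They left open the behavior of the isolated eigenvectors, on which clustering depends. The expected Gram matrix does not involve $n$, so it cannot settle the second decision alone.

Isolated eigenvalues at finite width have since been studied for $n\asymp T\asymp p$ (Benigni & Péché, 2022). In that regime, Wang et al. (2024) computed eigenvector alignments for classes with different means and smooth activations with no second Hermite coefficient. Cranston et al. (2026) treated the XOR mixture with smooth activations, including a projected model at $n\asymp T\asymp p^2$. At infinite width, Kammoun & Couillet (2023) showed that suitable kernels detect very small differences in covariance. Other work on polynomial scalings mainly concerns limiting spectra, spectral norms without a planted signal, and regression errors (Lu & Yau, 2022; Kogan et al., 2024; Hu et al., 2024).

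The recent local laws of Fan et al. (2026) and Ma & Misiakiewicz (2026) do not reach the remaining regimes. They require quadratic forms of the features to concentrate at the optimal rate, and for $T\gg p$ this already fails for the activation $t^2$.

We make two contributions. On the machine learning side, we give the alignment at **every polynomial scaling** of $(n,p,T)$, for means and for covariances, and deduce the critical width. On the random matrix side, we compare individual eigenvalues with those of a Gaussian model under much weaker concentration. The comparison stays accurate when the whole spectrum shrinks to a point, as it does for wide feature maps.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The all-ones vector is $\mathbf 1$, and $P=I_T-\mathbf 1\mathbf 1^{\sf T}/T$. The symbol $\lesssim$ hides a constant, and $[t]_+=\max(t,0)$.

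Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates them on examples and Section 5 concludes. The proof of the theorem is in the Supplementary Material.

## 2. Problem Statement and Preliminaries

The labels $s_1,\dots,s_T$ are i.i.d. copies of a fixed two-valued variable with mean $0$ and variance $1$, so the classes need not be balanced. With independent $g_i\sim\mathcal N(0,I_p)$, the data are $x_i=\tilde x_i/\|\tilde x_i\|$, where $\tilde x_i$ follows one of two models.

| Model | $\tilde x_i$ | Signal $r$ | Effective dimension $D$ |
|---|---|---|---|
| means ($k=1$) | $s_i\mu+g_i$ | $\Vert\mu\Vert^2/p$ | $p$ |
| covariances ($k=2$) | $(I+s_i\Delta)^{1/2}g_i$ | $\Vert\Delta\Vert_F^2/p^2$ | $p(p+1)/2-1$ |

The normalization removes the uninformative spikes caused by fluctuations of $\|\tilde x_i\|$.

Let $X=[x_1,\dots,x_T]$, and let $W\in\mathbb R^{n\times p}$ be independent of the data with i.i.d. $\mathcal N(0,1)$ entries. The centered Gram matrix, its expectation and the normalized label vector are
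$$G_c=\tfrac1n P\,\sigma(WX)^{\sf T}\sigma(WX)P,\qquad \Phi_c=\mathbb E_WG_c,\qquad v=Ps/\|Ps\| .$$

**Assumption 1 (Growth rate).** For a fixed $\delta_0>0$, as $p\to\infty$:

1. $p^{\delta_0}\le n,T\le p^{1/\delta_0}$;
2. if $k=1$, then $0<\|\mu\|^2\le p^{1-\delta_0}$;
3. if $k=2$, then $\Delta\ne0$ is symmetric and traceless, $I+s\Delta\succeq\delta_0I$ for both labels, and $\|\Delta\|=o(\|\Delta\|_F)$.

Let $a_0,a_1,\dots$ be the coefficients of $\sigma$ in the orthonormal Hermite basis.

**Assumption 2 (Activation).** The function $\sigma$ is $C^1$ outside a finite set, where it may jump. Both $\sigma$ and $\sigma'$ are bounded by a polynomial, and $a_k\neq0$. If $k=2$, then $\sigma(t)-a_1t$ is even. In the *balanced case*, where $k=2$ and $a_1\ne0$, we also require $p=o(\min(n,T))$ and $\|\Delta\|_F^2=o(p)$.

The conditions on $\sigma$ hold for every activation tabulated by Liao & Couillet (2018) that has $a_k\neq 0$. Define the *excess nonlinearity*
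$$b=a_k^{-2}\sum_{l>k}a_l^2 .$$

Two sources of noise hide the signal: sampling the data and sampling the features. We measure the signal and the two noises by
$$\theta=rT,\qquad \gamma=T/D,\qquad\rho=T/n,\qquad L=\theta+\gamma+\sqrt\gamma+\rho+\sqrt\rho .$$
The relevant part of the spectrum lies in a window of width $O(L)$, and $L$ may tend to zero or to infinity. Our analysis replaces each source of noise by a Gaussian one, with an error $o(L)$ on individual eigenvalues. The eigenvector is then read from the response of its eigenvalue to a stretching along $v$.

## 3. Main Results

Put
$$e_T=\frac1{rT},\qquad e_D=\frac1{rD},\qquad e_n=\frac1{rn},\qquad \kappa=1+\frac b{1+e_D}.$$
For $w>0$ let $\kappa(w)=1+bw/(w+\gamma)$, so that $\kappa=\kappa(\theta)$, and let
$$\Psi(w)=\big(w+\kappa(w)\big)\Big(1+\frac\gamma w\Big)\Big(1+\frac{\rho\,\kappa(w)}w\Big),\qquad \Psi_*(\vartheta)=\min_{w\ge\vartheta}\Psi(w).$$

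**Theorem 1 (Alignment at all polynomial scalings).** *Let Assumptions 1 and 2 hold. Set $j=p+1$ in the balanced case and $j=1$ otherwise, and let $\hat u$ be a unit eigenvector of $G_c$ for $\lambda_j(G_c)$. Then $\langle\hat u,v\rangle^2-\zeta\to0$ in probability, where*
$$\boxed{\;\zeta=\frac{\big[\,1-e_Te_D-e_De_n-\kappa^2e_Te_n-2\kappa\,e_Te_De_n\,\big]_+}{(1+e_D)(1+\kappa e_n)}\;}\tag{1}$$
*Moreover, $\lambda_j(G_c)=a_k^2\,\Psi_*(\theta)+o_P(L)$.*

No ratio among $n$, $T$ and $D$ has to converge or stay bounded. Rearranging (1) gives the number of features required.

**Corollary 1 (Critical width).** *If $r^2DT\le1$, then $\zeta=0$ for every $n$. Otherwise*
$$\zeta=\zeta_\infty\,\frac{[1-n_*/n]_+}{1+\kappa/(rn)},\qquad n_*=\frac{T+\kappa^2D+2\kappa/r}{r^2DT-1},\qquad \zeta_\infty=\frac{1-e_Te_D}{1+e_D}.$$

Suppose that $T=O(D)$ and that $r^2DT$ converges to a constant larger than one. Then $n_*\asymp D$, and the infinite-width value $\zeta_\infty$ is attained if and only if $n/D\to\infty$. Means thus cost on the order of $p$ features. Covariances cost on the order of $p^2$, however small $T$ is.

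**Remark 1 (The best activation).** When it is positive, $\zeta$ decreases strictly in $b$. Among the activations of Assumption 2, $t$ is therefore optimal for means and $t^2$ for covariances, at every width. For these choices the condition $\zeta>0$ is symmetric in width, sample size and effective dimension:
$$\frac1{1+rn}+\frac1{1+rT}+\frac1{1+rD}<1 .$$

**Remark 2 (The coefficient $d_0$ matters).** In terms of the coefficients $d_0,d_1,d_2$ of Liao & Couillet (2018) for unit-norm data, $b=d_0/d_1$ for means and $b=d_0/(2d_2)-1$ for covariances. At infinite width, $d_0$ only translates the spectrum. At finite width it sets the price of an activation. For example, when $T\ll D$ in the regime following Corollary 1, ReLU needs $(\pi-2)^2\approx1.30$ times as many features as $t^2$ to separate covariances.

*Table 1. The excess nonlinearity $b$. A dash means $a_k=0$.*

| $\sigma(t)$ | means | covariances |
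|---|---|---|
| $t$ | $0$ | – |
| $\sin t$ | $\sinh1-1$ | – |
| $\mathrm{sign}(t)$, $1_{t>0}$ | $\pi/2-1$ | – |
| ReLU | $1-2/\pi$ | $\pi-3$ |
| $\lvert t\rvert$ | – | $\pi-3$ |
| $t^2$ | – | $0$ |
| $\cos t$ | – | $2\cosh1-3$ |
| $e^{-t^2/2}$ | – | $16/\sqrt3-9$ |

**Remark 3 (Balanced activations hide the signal).** In the balanced case, ReLU separates covariances exactly as well as $|t|$. Its informative eigenvector has index $p+1$, below $p$ much larger eigenvalues created by the linear part of $\sigma$.

**Remark 4 (Performance without labels).** Suppose $\zeta$ stays bounded away from zero. Then $\theta\asymp L$ and $\Psi'(\theta)\ge\zeta$ (see Section E). Solving $a_k^2\Psi(\hat\theta)=\lambda_j(G_c)$ on the increasing branch of $\Psi$ therefore gives $\hat\theta/\theta\to1$, and hence a consistent estimate of the alignment.

## 4. Numerical Illustrations

Formula (1) agrees with the known special cases. For $k=1$ and $n\asymp T\asymp p$, it gives the one-layer Gaussian mixture formula of Wang et al. (2024). For $k=1$ and $n=\infty$, it gives the classical threshold $\|\mu\|^4T/p=1$ (Baik et al., 2005). For $k=2$, $n=\infty$ and $T\asymp p$, the threshold is at $\|\Delta\|_F^2\asymp\sqrt p$, the scale found by Kammoun & Couillet (2023).

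Table 2 shows the trade-off between samples and features. Its entries are evaluations of Corollary 1, not simulations.

*Table 2. Critical width $n_*$ for $k=2$, $p=100$ and $\|\Delta\|_F^2=8$.*

| $\sigma(t)$ | $T=300$ | $T=500$ | $T=1000$ | $T=5000$ |
|---|---|---|---|---|
| $t^2$ | $\infty$ | 13100 | 3830 | 828 |
| $\lvert t\rvert$ | $\infty$ | 15500 | 4500 | 927 |
| $e^{-t^2/2}$ | $\infty$ | 17300 | 4990 | 998 |

## 5. Conclusion

For two Gaussian classes, the effects of width, dimension, sample size and activation on the informative eigenvector reduce to one rational expression. The result concerns that eigenvector and is not a lower bound for other algorithms. We have treated differences in means and in covariances separately. Mixing the two, allowing more classes or an anisotropic common covariance, and adding depth are natural next steps.

## References

- Bai, Z. & Yin, Y. (1988). Convergence to the semicircle law. *Ann. Probab.*
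- Bai, Z. & Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica.*
- Baik, J., Ben Arous, G. & Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Benigni, L. & Péché, S. (2022). Largest eigenvalues of the conjugate kernel of single-layered neural networks. Preprint.
- Brailovskaya, T. & van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *GAFA.*
- Chafaï, D. & Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *PTRF.*
- Couillet, R. & Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*
- Cranston, C., Wang, Z., Kemp, T. & Mahoney, M. (2026). Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data. arXiv:2605.29669.
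- Davidson, K. & Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Fan, Z., Ma, R., Paquette, E. & Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Hu, H., Lu, Y. M. & Misiakiewicz, T. (2024). Asymptotics of random feature regression beyond the linear scaling regime. Preprint.
- Kammoun, A. & Couillet, R. (2023). Covariance discriminative power of kernel clustering methods. *Electron. J. Stat.*
- Knowles, A. & Yin, J. (2017). Anisotropic local laws for random matrices. *PTRF.*
- Kogan, D., Nandy, S. & Huang, J. (2024). Extremal eigenvalues of random kernel matrices with polynomial scaling. Preprint.
- Koltchinskii, V. & Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli.*
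- Liao, Z. & Couillet, R. (2018). On the spectrum of random features maps of high dimensional data. *ICML.*
- Lu, Y. M. & Yau, H.-T. (2022). An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. Preprint.
- Ma, R. & Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- Rahimi, A. & Recht, B. (2008). Random features for large-scale kernel machines. *NIPS.*
- Silverstein, J. & Choi, S. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, Z., Wu, D. & Fan, Z. (2024). Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.

---

# Supplementary Material

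## A. Conventions

Let $\ell=\log p$. Positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(p^{-A})$ for every $A$, uniformly in the suppressed indices. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability. All dimensions are polynomially bounded in $p$. We write $\mathcal W(\Gamma,m)$ for the law of $m^{-1}\sum_{i\le m}\xi_i\xi_i^{\sf T}$ with i.i.d. $\xi_i\sim\mathcal N(0,\Gamma)$.

We use the standard Gaussian inequalities: concentration, Poincaré, hypercontractivity, Hanson–Wright, Slepian and noncommutative Khintchine. We also use the following form of the matrix Chernoff bound. If $M$ is a sum of independent positive semidefinite matrices whose norms are $O(1)$ both w.o.p. and in $L^2$, then w.o.p.
$$M\preceq C(\mathbb EM+\ell^2I),\qquad \mathbb EM\preceq C(M+\ell^2I).\tag{2}$$
To obtain it, truncate the summands, add $\lceil\ell^2\rceil$ copies of $I$, conjugate by the inverse square root of the mean, and apply Theorem 1.1 of Tropp (2012).

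Assumption 1 and the definition of $L$ give
$$(1+L)/T\le p^{-c},\qquad 1/p=o(L),\qquad(\gamma+\rho)(1+L)\lesssim L^2.\tag{3}$$
In particular $(1+L)^2(1/n+1/D)=o(L^2)$.

## B. A comparison principle

Call a random vector $h$ *$c_1$-regular* if $\mathbb E\|h\|^4=O(1)$ and, for each deterministic orthogonal projection $\Pi$,
$$\big|\|\Pi h\|^2-\mathbb E\|\Pi h\|^2\big|\le p^{-c_1}\quad\text{w.o.p.}$$
This is a quantitative form of the condition of Bai & Zhou (2008). Given the moment bound, $h$ is regular for some $c_1>0$ as soon as each $\|\Pi h\|$ is w.o.p. within $p^{-c}$ of a constant.

Let $(y_i)_{i\le m}$ and $(y_i')_{i\le m}$ be independent vectors, with $m\ge p^{c_1}$, such that $y_i$ and $y_i'$ have the same mean and covariance. A *hybrid* chooses one of $y_i,y_i'$ for each $i$. We build $M$ from $(y_i)$, and $M'$ from $(y'_i)$, in one of two ways.

- **(S)** $M=\sum_iy_iy_i^{\sf T}$. Each family is i.i.d. and $c_1$-regular. For $E\ge0$ set $w_E=1+\sqrt E$.
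- **(H)** $M_{il}=(B_{il}+y_i^{\sf T}y_l)1_{i\ne l}$, with $B$ deterministic and symmetric. For every hybrid and every $i$, w.o.p. over the other vectors, the column $(M_{li})_{l\ne i}$ is conditionally $c_1$-regular, and its conditional second moment matrix has norm at most $p^{c_1/10}/m$. For $E\in\mathbb R$ set $w_E=1$.

**Proposition 1.** *In both cases there is $c>0$ such that, uniformly in $j$ and $E$,*
$$\mathbb P\big(\lambda_j(M)>E+p^{-c}w_E\big)\le\mathbb P\big(\lambda_j(M')>E\big)+o(1).$$
*The same holds with $M$ and $M'$ exchanged.*

The proof is a Lindeberg replacement. Its interpolation is that of Knowles & Yin (2017). As in that work and in Brailovskaya & van Handel (2024), errors are bounded in terms of the quantity under study. We absorb them by moving a barrier, an idea related to Chafaï & Tikhomirov (2018).

### B.1. Replacing one vector

Let $\omega(t)=1/\cosh t$ and $f(t)=\pi^{-1}\int_{-\infty}^t\omega$. Fix a symmetric matrix $M_0$ and a real number $d$. Let $M[h]$ be either
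$$M_0+hh^{\sf T}\qquad\text{or}\qquad\begin{pmatrix}M_0&h\\h^{\sf T}&d\end{pmatrix}.$$
Let $\nu$ be the spectral measure of $M_0$ at $h$. Let $\tilde\nu$ be the spectral measure of $M[h]$ at $h$ in the first case, and at the last basis vector in the second. With $G_\nu(z)=\int(z-t)^{-1}d\nu(t)$,
$$\frac{\det(z-M[h])}{\det(z-M_0)}=Q(z)-G_\nu(z),\qquad\frac1{Q(z)-G_\nu(z)}=\iota+G_{\tilde\nu}(z),\tag{4}$$
where $(Q,\iota)=(1,1)$ or $(z-d,0)$ respectively. Thus $\tilde\nu$ and $\operatorname{tr}f(M[h])$ depend on $h$ only through $\nu$. Every positive measure on the spectrum of $M_0$ arises from some $h$.

**Lemma 1.** *Let $\nu_0,\nu_1$ be two such measures of mass at most $R$, where $R\ge1$. Suppose they differ by at most $\delta\le1/R$ on every interval. Let $\varphi(s)$ be the value of $\operatorname{tr}f(M[h])$ at $\nu_s=(1-s)\nu_0+s\nu_1$. Put $\mathsf a=\int\omega\,d(\nu_0+\nu_1)$ and $\mathsf b_s=\int\omega\,d\tilde\nu_s$. Then $\varphi'(0)$ is the integral against $\nu_1-\nu_0$ of a function of size $O(R)$ that does not depend on $\nu_1$. For $s,s'\in[0,1]$,*
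$$\mathsf b_s\lesssim\mathsf b_{s'}+R^2\mathsf a,\qquad|\varphi'(s)|\lesssim R\min(\delta,\mathsf a+\mathsf b_0),\qquad|\varphi''(s)|\lesssim\delta R^4(\mathsf a+\mathsf b_0).$$

*Proof.* Write $\dot\nu=\nu_1-\nu_0$, and use brackets for divided differences of bounded order. First,
$$|\omega[t_0,\dots,t_l]|\lesssim\textstyle\sum_i\omega(t_i).\tag{5}$$
If the points have diameter at most $1$, this follows from $|\omega^{(l)}|\lesssim\omega$ and $\omega(t)\le e^{|t-t'|}\omega(t')$. Otherwise, apply the recursion for divided differences to the two extreme points and use induction.

Next, let $\Omega\ge\max_{i\ge1}\omega(t_i)$. On any interval where $\omega\le\Omega$, the function $t\mapsto\omega[t,t_1,\dots,t_l]$ has supremum and total variation $O(\Omega)$. For $l=0$ this holds because $\omega$ is unimodal. For $l\ge1$, the derivative is $O(\Omega)$ by (5), which handles $|t-t_l|\le1$. Elsewhere the function equals
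$$\big(\omega[t,t_1,\dots,t_{l-1}]-\omega[t_1,\dots,t_l]\big)/(t-t_l),$$
and induction applies. Integrating by parts, its integral against $\dot\nu$ over $\{\omega\le\Omega\}$, or over $\{\omega<\Omega\}$, is $O(\delta\Omega)$.

With $\Omega=\sum_{i\ge1}\omega(t_i)$, we deduce
$$\Big|\int\omega[t,t_1,\dots,t_l]\,d\dot\nu(t)\Big|\lesssim\min(\delta,\mathsf a+\delta\Omega),\qquad\Big|\iint\omega[t,t',t_1,\dots,t_l]\,d\dot\nu(t)\,d\dot\nu(t')\Big|\lesssim\delta(\mathsf a+R\Omega).\tag{6}$$
For the first bound, use either the level $1$, or the level $\Omega$ together with (5) on $\{\omega>\Omega\}$. For the second, integrate first in $t$ on the region $\omega(t)\le\max(\omega(t'),\Omega)$, which gives $O(\delta(\omega(t')+\Omega))$. On the complement, integrate first in $t'$, which gives $O(\delta\omega(t))$.

Take a contour around the spectra inside $|\Im z|\le1$, and include the factor $1/(2\pi i)$ in $\oint$. Differentiating (4) in $s$, and integrating by parts in $z$, gives
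$$\varphi'=\oint f'G_{\dot\nu}(\iota+G_{\tilde\nu_s}),\qquad\varphi''=\oint f'G_{\dot\nu}^2(\iota+G_{\tilde\nu_s})^2,\qquad\partial_s\mathsf b_s=\oint\omega\,G_{\dot\nu}(\iota+G_{\tilde\nu_s})^2.$$
Now $\oint\omega(z)\prod_i(z-t_i)^{-1}=\omega[t_0,\dots,t_l]$, and $\tilde\nu_s$ has mass at most $R$. So (6) yields
$$|\partial_s\mathsf b_s|\lesssim R^2\mathsf a+\delta R\,\mathsf b_s,\qquad|\varphi'|\lesssim\min(\delta R,\,R\mathsf a+\delta\mathsf b_s),\qquad|\varphi''|\lesssim\delta R^2(\mathsf a+\mathsf b_s).$$
Grönwall's inequality and $\delta R\le1$ finish the proof. ∎

### B.2. Proof of Proposition 1

In case (S) we may assume $E\lesssim m$, because $\|M\|\lesssim m$ w.o.p. Put $\eta=p^{-c_1/20}w_E$. Let $M_u$ be the random hybrid that uses $y_i$ with probability $u$, independently in $i$. Define
$$\hat M=\frac{M_u-E I}\eta-(2\ell^2+u)I,\qquad\Theta(t)=\frac1{1+e^{-\ell^2(t-j+1/2)}},\qquad J(u)=\mathbb E\,\Theta(\operatorname{tr}f(\hat M)).$$
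Up to negligible terms, $J(0)\le\mathbb P(\lambda_j(M')>E)$ and $J(1)\ge\mathbb P(\lambda_j(M)>E+4\ell^2\eta)$. It suffices to bound $J'$ above by a negligible quantity. We omit negligible terms from now on.

Set $\mathcal F=\mathbb E[\Theta'(\operatorname{tr}f(\hat M))\operatorname{tr}\omega(\hat M)]$. Then
$$J'(u)=-\mathcal F/\pi+\textstyle\sum_i\mathcal D_i,\tag{7}$$
where $\mathcal D_i$ is the change in the expectation when the $i$th vector is switched from $y_i'$ to $y_i$.

Write $\hat M=\hat M_i[h_i]$, where $\hat M_i$ omits the $i$th summand in (S), and the $i$th row and column in (H). Here $h_i$ is the $i$th vector divided by $\sqrt\eta$ in (S), and the $i$th column divided by $\eta$ in (H). Let $\nu_i,\tilde\nu_i$ be the associated measures. The conditional mean $\bar\nu_i$ of $\nu_i$ given the other vectors is the same for $y_i$ and $y_i'$.

In all terms indexed by $i$, we restrict the other vectors to the event on which the hypothesis of (H) holds, or on which (2) holds in case (S). By a union bound over the spectral projections of $\hat M_i$ onto intervals, Lemma 1 applies w.o.p. to $(\bar\nu_i,\nu_i)$ with
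$$R=Cp^{c_1/10},\qquad \delta=p^{-c_1}/\eta\ \text{ in (S)},\qquad\delta=p^{-c_1}/\eta^2\ \text{ in (H)}.$$

Let $\Theta'_i=\Theta'(\varphi(0))$, which depends only on the other vectors. Since $|\Theta''|\le\ell^2\Theta'$ and $\ell^2\delta R\to0$, we have $\Theta'(\varphi(s))\asymp\Theta_i'$. Expand $\Theta\circ\varphi$ to second order at $s=0$. The constant term is common to $y_i$ and $y'_i$, and the linear term has conditional mean zero. Exceptional events contribute negligibly, by the fourth moment bound. The remainder is $O(\Theta_i'\ell^2\delta R^4(\mathsf a+\mathsf b_0))$. Bounding $\mathsf b_0$ by the first inequality of Lemma 1, applied to the vector present in $M_u$, we obtain
$$\sum_i|\mathcal D_i|\lesssim\ell^2\delta R^6(\mathcal A+\mathcal B),\tag{8}$$
$$\mathcal A=\sum_i\mathbb E\Big[\Theta_i'\int\omega\,d\bar\nu_i\Big],\qquad\mathcal B=\mathbb E\Big[\Theta'(\operatorname{tr}f(\hat M))\sum_i\int\omega\,d\tilde\nu_i\Big].$$

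Put $\Lambda=\ell^2w_E^2/\eta$ in (S) and $\Lambda=p^{c_1/10}/\eta^2$ in (H). Then
$$\sum_i\int\omega\,d\tilde\nu_i\lesssim\Lambda\operatorname{tr}\omega(\hat M),\qquad\int\omega\,d\bar\nu_i\lesssim\frac\Lambda m\operatorname{tr}\omega(\hat M_i).\tag{9}$$
In (H), the first sum equals $\operatorname{tr}\omega(\hat M)$, and the second bound is the hypothesis. In (S), the first sum is $\eta^{-1}\operatorname{tr}[M_u\omega(\hat M)]$. By (2), the second integral is at most $C(m\eta)^{-1}\operatorname{tr}[(M_{u,i}+\ell^2I)\omega(\hat M_i)]$, where $M_{u,i}$ omits the $i$th summand. In both traces, eigenvalues larger than $E+4\ell^2\eta$ contribute negligibly. This proves (9), and hence $\mathcal B\lesssim\Lambda\mathcal F$.

To bound $\mathcal A$, let $(\lambda,a)$ be a unit eigenpair of $\hat M_i$, with $a$ padded by a zero in (H). We have $\|(\hat M-\lambda)a\|^2\le R\langle a,h_i\rangle^2$. Chebyshev's inequality for the spectral measure of $\hat M$ at $a$ gives
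$$\omega(\lambda)\le e\,a^{\sf T}\omega(\hat M)a+R\langle a,h_i\rangle^2\omega(\lambda).$$
Summing over an eigenbasis and using (9), we get $\mathcal A\lesssim\Lambda\mathcal F+(\Lambda R/m)\mathcal A$. Our choices give $\Lambda R/m\to0$, so $\mathcal A\lesssim\Lambda\mathcal F$.

Finally, $\ell^2\delta R^6\Lambda\lesssim\ell^4p^{-c_1/10}\to0$. The sum in (7) is therefore absorbed by $-\mathcal F/\pi$. The hypotheses are symmetric in the two families, which gives the reverse inequality. ∎

## C. The largest eigenvalue of a Wishart matrix

For $\Gamma\succeq0$ and $\tau>\|\Gamma\|$ put
$$\psi_\Gamma(\tau)=\tau+\frac\tau m\operatorname{tr}\Gamma(\tau-\Gamma)^{-1},\qquad\psi_*=\inf_{\tau>\|\Gamma\|}\psi_\Gamma(\tau).$$
This is the classical expression for the right edge (Silverstein & Choi, 1995). We need it uniformly in $\Gamma$ and in the aspect ratio.

**Lemma 2.** *If $\varrho:=\|\Gamma\|/\operatorname{tr}\Gamma+1/m\le p^{-c}$ and $K\sim\mathcal W(\Gamma,m)$, then w.o.p.*
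$$\big|\sqrt{\lambda_1(K)}-\sqrt{\psi_*}\big|\lesssim\ell^2\varrho^{1/4}\sqrt{\operatorname{tr}\Gamma/m}.$$

*Proof.* Assume $\Gamma=\operatorname{diag}(\lambda_i)$ has trace one. Let $Z=\Xi\Gamma^{1/2}$, where $\Xi$ has standard Gaussian columns $\xi_i\in\mathbb R^m$. Put $\eta=\varrho^{1/4}$. By concentration, $\|Z\|$ is w.o.p. within $\eta$ of its mean.

*Upper bound.* For unit vectors $u,u'$, compare the processes
$$u'^{\sf T}Zu+g_0\|\Gamma^{1/2}u\|\qquad\text{and}\qquad\|\Gamma^{1/2}u\|\,h^{\sf T}u'+g^{\sf T}\Gamma^{1/2}u,$$
where $g_0,g,h$ are independent standard Gaussians. Their variances agree, and the first has the larger covariances. The inequalities of Jensen, Slepian and Cauchy–Schwarz give
$$\mathbb E\|Z\|\le\mathbb E\max_u\big(\|h\|\|\Gamma^{1/2}u\|+g^{\sf T}\Gamma^{1/2}u\big)\le\mathbb E\sqrt{\tau\big(\|h\|^2+g^{\sf T}\Gamma(\tau-\Gamma)^{-1}g\big)}\le\sqrt{m\psi_\Gamma(\tau)}.$$

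*Lower bound.* Let $z=(\mathbb E\|Z\|+2\eta)^2$. Taking $\tau=2\|\Gamma\|$ above shows $z\lesssim m\varrho$. Let $Q=(z-ZZ^{\sf T})^{-1}$, and define $Q_i$ by omitting column $i$. W.o.p. we have $\|Z\|\le\sqrt z-\eta$ and $\|Z\|_F^2\lesssim m$. Since $zQ=I+ZZ^{\sf T}Q$, it follows that
$$0\prec Q_i\preceq Q,\qquad\|Q_i\|_F\le\|Q\|_F\lesssim\sqrt m/(\eta z),\qquad\operatorname{tr}Q\ge m/z.$$
By interlacing, $\operatorname{tr}Q-\operatorname{tr}Q_i\le\|Q\|$. The Hanson–Wright inequality then gives, w.o.p. for all $i$,
$$q_i:=\xi_i^{\sf T}Q_i\xi_i\ \ge\ q:=\big(1-C\ell^2/(\eta\sqrt m)\big)\operatorname{tr}Q.$$
Positivity of $Q$ forces $\lambda_iq_i<1$. By the Sherman–Morrison formula,
$$z\operatorname{tr}Q=m+\sum_i\frac{\lambda_iq_i}{1-\lambda_iq_i}\ \ge\ mq\,\psi_\Gamma(1/q)\ \ge\ mq\,\psi_*.$$
Thus $\sqrt{m\psi_*}\le\sqrt z+C\ell^2\sqrt\varrho/\eta$, as required. ∎

We will use the following consequence of $\psi_\Gamma'\le1$: restricting the infimum to $\tau\ge\|\Gamma\|+\delta L$ changes it by at most $\delta L$.

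## D. The kernel matrix

From now on we condition on labels satisfying $\|Ps\|^2/T\to1$. Centered matrices are viewed as operators on $\mathbf 1^\perp$. We normalize $a_0=0$ and $a_k=1$.

**Lemma 3.** *Suppose that $k=1$, or that $k=2$ and $\sigma$ is even. Then*
$$\|\Phi_c-(1+b)I\|=O_P(L),\qquad\operatorname{tr}\Phi_c=(1+b+o_P(1))T.$$
*Let $K\sim\mathcal W(I+\theta vv^{\sf T},D)$, and take deterministic sequences $j$ and $t=O(L)$. Any deterministic upper or lower bound that holds up to $o_P(L)$ for $\lambda_j(bI+K+tvv^{\sf T})$ also holds up to $o_P(L)$ for $\lambda_j(\Phi_c+tvv^{\sf T})$.*

*Proof.* **Step 1: lifted data.** For $k=1$ let $y_i=x_i$. For $k=2$ let $y_i=\sqrt{p/(p-1)}\,(x_ix_i^{\sf T}-I/p)$, viewed in the $D$-dimensional space of traceless symmetric matrices. These are unit vectors. Given the label $s$,
$$y=(1+V)(sm_0+\xi),\qquad\|m_0\|^2=r,\tag{10}$$
with the following ingredients.

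- For $k=1$: $m_0=\mu/\sqrt p$, $\xi=g/\sqrt p$ and $1+V=\sqrt p/\|\tilde x\|$.
- For $k=2$: $m_0=\Delta/p$, $\xi$ is the traceless part of $(\tilde x\tilde x^{\sf T}-C_s)/p$ with $C_s=I+s\Delta$, and $1+V=\sqrt{p/(p-1)}\,p/\|\tilde x\|^2$.

In both cases $\mathbb EV=O(r+p^{-1/2})$ and $|V|\le p^{-c}$ w.o.p. In each fixed $L^q$, we have $V-\mathbb EV=O(p^{-1/2})$ and $\langle a,\xi\rangle=O(D^{-1/2})$ for unit $a$.

Put $\chi=(1+\sqrt{rD})/\sqrt p$, which is $O(1)$, and $o(1)$ if $k=1$. Replacing $V$ by $\mathbb EV$ changes $\langle a,y\rangle$ by $O(\chi/\sqrt D)$ in $L^4$. The covariance of $\xi$ is $I/D$ for $k=1$, and is the form $a\mapsto2\operatorname{tr}(aC_saC_s)/p^2$ for $k=2$. Also $\|C_s\otimes C_s-I\otimes I\|_F\lesssim\sqrt p\|\Delta\|_F$. Hence the class means $m_s$ and covariances $\Sigma_s$ of $y$ satisfy, with $\Delta=0$ if $k=1$,
$$\|m_s-sm_0\|=o(\sqrt r+D^{-1/2}),\qquad\|\Sigma_s-I/D\|\lesssim\frac{\chi+\|\Delta\|}D,\qquad\|\Sigma_s-I/D\|_F\lesssim\frac\chi{\sqrt D}.$$
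Now $\chi+\|\Delta\|=o(1+\sqrt{rD})$ and $\sqrt\gamma\chi=(\sqrt\gamma+\sqrt\theta)/\sqrt p$. Using (3), we conclude
$$\|\Sigma_s\|\lesssim1/D,\qquad T\|m_s-sm_0\|^2+T\|\Sigma_s-I/D\|+\sqrt T\|\Sigma_s-I/D\|_F=o(L).\tag{11}$$

**Step 2: higher Hermite terms.** Let $Y=[y_1,\dots,y_T]$, and let $H(Y)$ be $Y^{\sf T}Y$ with its diagonal set to zero. Put $q_{il}=x_i^{\sf T}x_l$ and $q^0_{il}=g_i^{\sf T}g_l/p$. The uncentered kernel has entries $\sum_da_d^2q_{il}^d$. Its diagonal is $1+b$, and its other entries are
$$q_{il}^k+a_{2k}^2q_{il}^{2k}+O(|q_{il}|^{3k}).$$
For $i\ne l$, we have $q_{il}-q^0_{il}=O(r+\chi/\sqrt p)$ and $q^0_{il}=O(p^{-1/2})$ in each fixed $L^q$. This gives the trace estimate. It also shows that $q_{il}^{2k}-(q_{il}^0)^{2k}$ and $|q_{il}|^{3k}$ are $o(r+1/D)$ in $L^2$. These terms contribute $o_P(L)$ in Frobenius norm.

Let $N_{il}=p^k\big((q^0_{il})^{2k}-\mathbb E(q^0_{il})^{2k}\big)1_{i\ne l}$. The vector $\sqrt p\,(q^0_{12},q^0_{23},q^0_{34},q^0_{41})$ converges to a standard Gaussian vector, with all moments bounded. So $\mathbb E N_{12}N_{23}N_{34}N_{41}\to0$, and $\mathbb E\operatorname{tr}N^4=o(T^4)$. Therefore $p^{-k}\|N\|=o_P(\gamma)$.

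For $k=2$ we have $q_{il}^2=(1-1/p)\langle y_i,y_l\rangle+1/p$. In both models the constant off-diagonal terms are $O(1/p)=o(L)$, and $P(\mathbf 1\mathbf 1^{\sf T}-I)P=-P$. Thus, in operator norm,
$$\Phi_c=(1+b)I+(1+O(1/p))\,PH(Y)P+o_P(L).\tag{12}$$

**Step 3: Gaussian replacement.** Let $y_i'\sim\mathcal N(m_{s_i},\Sigma_{s_i})$. We check (H) for the vectors $y_i/\sqrt L$ and any $B$ with entries $O(1/T)$.

Let $\bar Y$ be any hybrid with column $i$ removed. By (2) and (10), w.o.p. its columns $\bar y_l$ satisfy
$$\|\bar y_l\|\lesssim1,\qquad\|\bar Y\|^2\lesssim\ell^2+L,\qquad|\langle\bar y_l,m_s\rangle|+|\langle\bar y_l,m_0\rangle|\lesssim\ell^2L/T.$$
For $k=2$, (2) also gives $\|\sum_l\bar y_l^2\|\lesssim\ell^2+T/p$ for the matrix squares. Indeed $\|\mathbb Ey_l^2\|\lesssim1/p$, and $y_l'$ has the same second moments as $y_l$.

Given $\bar Y$, consider the column $h=B_{\cdot i}+\bar Y^{\sf T}y_i/L$. Its mean has norm $O(\ell^2/\sqrt T)$. Its covariance has norm $O((\ell^2+L)/(DL^2))=O(\ell^2/T)$. Its centered coordinates are $O(1/(L\sqrt D))=O(T^{-1/2})$ in $L^4$, so $\mathbb E\|h\|^4=O(1)$. The same bounds hold with $y_i'$ in place of $y_i$, and then regularity follows from Gaussian concentration.

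For $y_i$ itself, (10) reduces regularity to that of $U=\bar Y^{\sf T}\xi/L$. This vector is Gaussian if $k=1$. If $k=2$, let $J$ be the Gaussian matrix with columns $\bar y_l\tilde x_i$. The gradient of $\|\Pi U\|^2$ in $g_i$ is $4C_s^{1/2}J\Pi U/(pL)$. The Poincaré and noncommutative Khintchine inequalities give
$$\operatorname{Var}\|\Pi U\|^2\lesssim\frac{(\mathbb E\|J\|^4)^{1/2}}{DL^2}\lesssim\frac{\ell\,\big(\|\sum_l\bar y_l^2\|+\|\bar Y\|^2\big)}{DL^2}\lesssim\ell^3\Big(\frac1T+\frac1p\Big).$$
Since $\|\Pi U\|^2$ is a Gaussian polynomial of degree four, hypercontractivity proves regularity. So Proposition 1 applies.

**Step 4: the Gaussian model.** Write $y_i'=m_{s_i}+\Sigma_{s_i}^{1/2}\Xi_i$ and $y_i''=s_im_0+\Xi_i/\sqrt D$, where $\Xi$ is a standard Gaussian $D\times T$ matrix. For deterministic $S$, Hanson–Wright and a net argument give
$$\|\Xi^{\sf T}S\Xi-(\operatorname{tr}S)I\|=O_P(\sqrt T\|S\|_F+T\|S\|).$$
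Apply this to each of the four class blocks, with $S=\Sigma_s^{1/2}\Sigma_{s'}^{1/2}-I/D$. Both norms of $S$ are bounded by a constant times the corresponding norms in (11), so the result is $o_P(L)$.

The terms containing means have bounded rank. Their differences are bounded by $T|\langle m_s,m_{s'}\rangle-ss'r|$ and $O_P(T\|\Sigma_{s'}^{1/2}m_s-sm_0/\sqrt D\|)$. Both are $o_P(L)$, by (11) and $\|\Sigma_s^{1/2}-I/\sqrt D\|\le\|\Sigma_s-I/D\|^{1/2}$. Finally, $\max_i|\|y_i''\|^2-1|\lesssim r+\ell/\sqrt D=o(L)$ w.o.p. Therefore
$$H(Y')=Y''^{\sf T}Y''-I+o_P(L),\qquad\|H(Y')\|=O_P(L).$$

The law of $Y''^{\sf T}Y''$ depends on $m_0$ only through its norm. At a cost $o_P(L)$, we may thus replace $m_0$ by an independent $\mathcal N(0,\theta I/(D\|Ps\|^2))$ vector. Then $PY''^{\sf T}Y''P$ has the law of $K$.

Proposition 1 with $B=0$ gives $\|H(Y)\|=O_P(L)$. Now take $B=(t/L)vv^{\sf T}-t'\mathbf 1\mathbf 1^{\sf T}/T$, whose diagonal is $O(1/T)$. For a matrix $M$ of bounded norm, the first $T-1$ eigenvalues of $M-t'\mathbf 1\mathbf 1^{\sf T}/T$ are within $O(1/t')$ of those of the compression of $M$ to $\mathbf 1^\perp$. Let $p\to\infty$, then $t'\to\infty$, and use (12). ∎

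## E. Proof of Theorem 1

### E.1. The function $\Psi$

Put
$$\beta(w)=w+\kappa(w),\qquad\alpha(w)=\beta(w)\Big(1+\frac\gamma w\Big)=b+(1+w)\Big(1+\frac\gamma w\Big),\qquad\varepsilon(w)=\frac{w-\theta}{\beta(w)}.$$
The function $\beta$ is increasing and concave with $\beta(0)=1$. So $\varepsilon(w)$ is increasing, and it tends to $1$.

Write $(x,y,z)=(1,\gamma,\rho)/w$ and $\kappa=\kappa(w)$. Then $\Psi=w(1+\kappa x)(1+y)(1+\kappa z)$. Moreover $w\,\partial_w(\kappa x)=-x(\kappa+y)/(1+y)$, and likewise for $\kappa z$. It follows that
$$\Psi'(w)=1-xy-yz-\kappa^2xz-2\kappa xyz.\tag{13}$$
The quantities $x,y,z,\kappa x,\kappa z$ all decrease in $w$, so $\Psi$ is convex. By (13), its minimizer $w_*$ satisfies $w_*^2>\gamma+\rho$. Thus $\Psi_*(w)=\Psi(\max(w,w_*))$ and $\Psi_*'=[\Psi']_+\le1$. At $w=\theta$ we have $(x,y,z)=(e_T,e_D,e_n)$, and so
$$\zeta=\beta(\theta)\,\Psi_*'(\theta)/\Psi_*(\theta).\tag{14}$$
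We also have $\beta\le\Psi_*$ and $\Psi_*(\theta)\asymp1+L$. By (3), $\Psi_*(\vartheta)=1+b+O(L)$ whenever $\vartheta=O(L)$.

### E.2. Stretching along the labels

For $|\varepsilon|\le1/2$ let $A_\varepsilon=(I-\varepsilon vv^{\sf T})^{-1/2}$. Set $F(\varepsilon)=\lambda_j(A_\varepsilon G_cA_\varepsilon)$, with $j$ as in the theorem.

**Lemma 4.** *Suppose $0<\vartheta=O(L)$ and that $\varepsilon=\varepsilon(\vartheta)$ satisfies $|\varepsilon|\le1/(2+2b)$. Then $F(\varepsilon)=\Psi_*(\vartheta)+o_P(L)$. In the balanced case, $\lambda_p(G_c)\gtrsim T/p\gg1+L$ with probability tending to one.*

*Proof.* The hypotheses imply $|\varepsilon|\lesssim L/(1+L)$. Write $A=A_\varepsilon$ and $\Gamma=A\Phi_cA$.

**Step 1: replacing the features.** By (2), w.o.p. $\|X\|^2\lesssim\ell^2+T(r+1/p)$. So $\|X\|^2\le T/R^4$, where $R$ is a small positive power of $p$. Condition on such an $X$. For $w\sim\mathcal N(0,I_p)$, consider $h=AP\sigma(X^{\sf T}w)/\sqrt T$. It is centered because all $x_i$ have the same norm. Its covariance is $\Gamma/T$, and $\mathbb E\|h\|^4=O(1)$.

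Choose an $O(R)$-Lipschitz function $\sigma_R$ that agrees with $\sigma$ on $[-\ell,\ell]$, except within $1/R$ of the jumps, where it interpolates linearly. On that interval $|\sigma-\sigma_R|\lesssim\phi$, where $0\le\phi\le1$ is $R$-Lipschitz and supported within $2/R$ of the jumps. W.o.p. all $|w^{\sf T}x_i|\le\ell$.

Both $\|\phi(X^{\sf T}w)\|/\sqrt T$ and $\|\Pi AP\sigma_R(X^{\sf T}w)\|/\sqrt T$ are $O(1/R)$-Lipschitz in $w$, and the first has mean $O(R^{-1/2})$. Hence $h$ is regular.

By Lemma 3 and (3), $\|\Gamma\|/T\le p^{-c}$ with probability tending to one. In the balanced case, apply Lemma 3 to the even part of $\sigma$ and add the term $a_1^2PX^{\sf T}XP$. So $\mathcal N(0,\Gamma/T)$ is also regular.

Case (S) of Proposition 1 now compares $AG_cA$ with $\tilde G\sim\mathcal W(\Gamma,n)$. At height $\lambda$ the error is $p^{-c}(\rho+\sqrt{\rho\lambda})$. This is $o(L)$ for $\lambda\lesssim1+L$, and $o(\lambda)$ for $\lambda\asymp T/p$ in the balanced case. It remains to prove the lemma for $\tilde G$. Steps 2 and 3 treat the activations of Lemma 3.

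**Step 2: the largest eigenvalue of $\Gamma$.** For symmetric $M$,
$$A_\varepsilon MA_\varepsilon-\tau I=A_\varepsilon(M+\varepsilon\tau vv^{\sf T}-\tau I)A_\varepsilon.$$
Since $A_\varepsilon$ and its inverse are bounded,
$$\lambda_1(A_\varepsilon MA_\varepsilon)=\tau+o_P(L)\iff\lambda_1(M+\varepsilon\tau vv^{\sf T})=\tau+o_P(L).\tag{15}$$

Let $\bar\vartheta=\max(\vartheta,\sqrt\gamma)$, $\tau_0=\alpha(\bar\vartheta)$ and $\varepsilon'=\varepsilon\tau_0/(\tau_0-b)$. Then $|\varepsilon'|\le1/2$. Also $\varepsilon'\le(\bar\vartheta-\theta)/(1+\bar\vartheta)$, with equality if $\vartheta\ge\sqrt\gamma$. For $K$ as in Lemma 3,
$$A_{\varepsilon'}KA_{\varepsilon'}\sim\mathcal W(I+\vartheta'vv^{\sf T},D),\qquad1+\vartheta'=\frac{1+\theta}{1-\varepsilon'},\qquad\max(\vartheta',\sqrt\gamma)=\bar\vartheta.$$
For this population, the function of Section C satisfies $\psi(1+w)=(1+w)(1+\gamma/w)+o(L)$ on $[\vartheta']_++\delta L\le w\le CL$, for fixed $\delta>0$. Lemma 2 and the remark after it give $\lambda_1(A_{\varepsilon'}KA_{\varepsilon'})=\tau_0-b+o_P(L)$.

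Apply (15), then Lemma 3 with $t=\varepsilon\tau_0=O(L)$, then (15) again. This yields $\lambda_1(\Gamma)=\tau_0+o_P(L)$.

**Step 3: the largest eigenvalue of $\tilde G$.** Let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law with mean $1$ and ratio $\gamma$. Up to a bounded shift of indices, the eigenvalues of $\mathcal W(I,D)$ are uniformly within $o_P(\gamma+\sqrt\gamma)$ of its quantiles. To see this, pass to a subsequence. The extreme singular values of a Gaussian $T\times D$ matrix lie in $[|\sqrt T-\sqrt D|-\ell,\ \sqrt T+\sqrt D+\ell]$ w.o.p. (Davidson & Szarek, 2001), which suffices if $\gamma\to\infty$. Add the Marchenko–Pastur theorem if $\gamma\asymp1$, and the semicircle law of Bai & Yin (1988) if $\gamma\to0$.

By interlacing and Lemma 3, the eigenvalues of $\Gamma-bI$ have the same property with error $o_P(L)$. Uniformity holds because the eigenvalues are ordered and lie in a window of width $O_P(L)$, so each precision $\delta L$ involves only boundedly many indices.

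Write
$$\psi_\Gamma(\tau)=\tau+\frac{\operatorname{tr}\Gamma}n+\frac1n\sum_i\frac{\lambda_i(\Gamma)^2}{\tau-\lambda_i(\Gamma)},\qquad \tau_0+\delta L\le\tau\le1+b+CL.$$
The second term is $(1+b)\rho+o_P(L)$. Any single eigenvalue contributes $O((1+L)^2/(nL))=o(L)$ to the third, so shifts of indices do not matter. The derivative of $\lambda^2/(\tau-\lambda)$ is $O(\lambda(1+L)/L^2)$. Replacing eigenvalues by quantiles therefore costs $o_P(\rho(1+L)/L)=o_P(L)$. Uniformly in this range,
$$\psi_\Gamma(\tau)=\tau\Big(1-\rho+\rho\tau\int\frac{d\,\mathrm{MP}_\gamma(t)}{\tau-b-t}\Big)+o_P(L).$$
At $\tau=\alpha(w)$ with $w>\sqrt\gamma$, the integral equals $1/(w+\gamma)$, and the main term equals $\Psi(w)$. Larger $\tau$ are irrelevant to the infimum because $\psi_\Gamma(\tau)\ge\tau$. Letting $\delta\to0$ and applying Lemma 2,
$$\lambda_1(\tilde G)=\min_{w\ge\bar\vartheta}\Psi(w)+o_P(L)=\Psi_*(\vartheta)+o_P(L),$$
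where the last step uses $w_*>\sqrt\gamma$.

**Step 4: the balanced case.** Here $\Phi_c=a_1^2PX^{\sf T}XP+\Phi_c^0$, where $\Phi^0_c$ belongs to the even part of $\sigma$. Assumption 2 gives $T/p\gg1+L$.

Realize $\tilde G$ from the features $(a_1W'X+Z)PA$. Given $X$, the matrices $W'$ and $Z$ are independent, $W'$ is standard Gaussian, and $Z$ has i.i.d. $\mathcal N(0,\Phi_c^0)$ rows. Rotate $\mathbb R^n$ so that only the first $p$ rows of $W'$ are nonzero. This preserves the law of $Z$ and gives
$$\tilde G=N^{\sf T}N+\tilde G_0,\qquad N=n^{-1/2}(a_1W_1X+Z_1)PA,\qquad\tilde G_0\sim\tfrac{n-p}n\,\mathcal W(A\Phi_c^0A,n-p).$$
Here $Z_1$ has $p$ rows, and the $p\times p$ matrix $W_1$ has singular values $(1+o_P(1))\sqrt n$.

Steps 2 and 3 give $\lambda_1(\tilde G_0)=\Psi_*(\vartheta)+o_P(L)$. Indeed $(1+L)p/n=o(L)$, and multiplying $\rho$ by $1+o(1)$ multiplies $\Psi_*-1-b$ by $1+o(1)$. For Gaussian samples, $\|\mathcal W(\Gamma,m)-\Gamma\|=O_P(\sqrt{\|\Gamma\|\operatorname{tr}\Gamma/m}+\operatorname{tr}\Gamma/m)$ (Koltchinskii & Lounici, 2017). Hence $M=\tilde G_0-(1+b)I$ has norm $O_P(L)$.

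Since $T\gg p$, with probability tending to one $XPX^{\sf T}\succeq c(T/p)I$. Also $\|Z_1\|^2=O_P(T+p(1+L))=o_P(nT/p)$. So all $p$ singular values of $N$ are $\gtrsim\sqrt{T/p}$, which proves the claim about $\lambda_p$.

Let $u$ be a leading unit eigenvector of $\tilde G_0$. It depends on the data only through the labels and the matrices $x_ix_i^{\sf T}$. Averaging over the signs of the $x_i$ gives $\mathbb E\|XPAu\|^2=O(1)$. Thus $\|Nu\|^2=o_P(T/p)$, and $u$ is within $o_P(1)$ of a unit vector $u'\in\ker N$.

For $a\perp\ker N$ and $t\in\mathbb R$, the quadratic form of $N^{\sf T}N+M$ at $a+tu'$ is at least
$$c\,(T/p)\|a\|^2-2\|M\||t|\|a\|+t^2\big(\lambda_1(M)-o_P(L)\big)\ \ge\ \big(\lambda_1(M)-o_P(L)\big)(\|a\|^2+t^2).$$
By the min–max principle, $\lambda_{p+1}(\tilde G)\ge\lambda_1(\tilde G_0)-o_P(L)$. Interlacing gives $\lambda_{p+1}(\tilde G)\le\lambda_1(\tilde G_0)$. ∎

### E.3. From eigenvalues to the eigenvector

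Lemma 4 with $\vartheta=\theta$ proves the eigenvalue statement of the theorem. Put $\hat\zeta=\langle\hat u,v\rangle^2$. For $\varepsilon$ as in Lemma 4, of either sign, we claim
$$\varepsilon\hat\zeta\le\frac{F(\varepsilon)-F(0)+o_P(L)}{F(\varepsilon)}.\tag{16}$$
The eigenvalues of $A_\varepsilon G_cA_\varepsilon$ are the min–max values of the quotient $u^{\sf T}G_cu/(\|u\|^2-\varepsilon\langle u,v\rangle^2)$. If $j=1$, testing with $\hat u$ gives $F(\varepsilon)\ge F(0)/(1-\varepsilon\hat\zeta)$, which is (16).

If $j=p+1$, test with $u=a+t\hat u$, where $a$ lies in the span of the first $p$ eigenvectors. For $0\le\tau\lesssim1+L$,
$$u^{\sf T}G_cu-\tau\big(\|u\|^2-\varepsilon\langle u,v\rangle^2\big)\ge c\,(T/p)\|a\|^2-CL|t|\|a\|+t^2\big(F(0)-\tau(1-\varepsilon\hat\zeta)\big).$$
The right side is nonnegative once the last bracket exceeds a quantity of order $L^2p/T=o(L)$. This proves (16) again.

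By passing to subsequences, it suffices to treat two cases.

*Case $\theta\asymp L$.* Fix a small $t>0$ and take $\vartheta=(1\pm t)\theta$. Then $|\varepsilon(\vartheta)|\asymp tL/(1+L)$. By (16) and Lemma 4, up to $o_P(1)$, the quantity $\hat\zeta$ lies between the two values of
$$\frac{\beta(\vartheta)}{\Psi_*(\vartheta)}\cdot\frac{\Psi_*(\vartheta)-\Psi_*(\theta)}{\vartheta-\theta}.$$
Between $\theta$ and $\vartheta$, each of $\beta$, $\Psi_*$ and $1-\Psi'$ varies by a factor $1+O(t)$, uniformly in $\gamma$ and $\rho$. By (14), both values equal $\zeta+O(t)$. Letting $t\to0$ gives $\hat\zeta-\zeta\to0$ in probability.

*Case $\theta=o(L)$.* Along a further subsequence, one of $e_D$, $e_n$, $e_Te_D$, $e_Te_n$ diverges, so $\zeta\to0$. Take $\varepsilon=tL/(1+L)$ with $t>0$ small and fixed. The solution of $\varepsilon(\vartheta)=\varepsilon$ satisfies $\theta<\vartheta\le2\theta+2(1+b)\varepsilon$.

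If $L\to\infty$, then $\vartheta=o(L)$, and $\Psi_*$ is $1$-Lipschitz. If $L$ is bounded, then $w_*>\sqrt{\gamma+\rho}\gtrsim L$, so $\vartheta<w_*$ for small $t$. In both situations $F(\varepsilon)-F(0)=o_P(L)$, and (16) gives $\hat\zeta\to0$ in probability. This completes the proof of Theorem 1. ∎
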